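# How Many Controls Do Rare Events Data Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

For logistic regression with rare events, Wang (2020) showed that the available information is at the scale of the number of cases, and that no efficiency is lost if the number of retained controls per case diverges. He conjectured that these conclusions hold in general. We settle this question, up to logarithmic factors, for every model whose log odds have a bounded range. The answer depends on one quantity, $\Gamma(\epsilon)=\sup_{\gamma\ge\epsilon}\gamma^2\,\mathrm{fat}_\gamma$, where $\mathrm{fat}_\gamma$ is the fat-shattering dimension of the model. To make full use of $M$ cases, about $M\{1+\Gamma(M^{-1/2})\}$ controls are necessary and sufficient. With this many controls, the under-sampled data match an oracle that knows the covariate distribution, for every test, every estimation problem with a target of fixed dimension, and every covariate distribution. With fewer, some test that is easy for the oracle becomes impossible. The conjecture therefore holds, up to logarithms, for norm-bounded linear, kernel and neural network models in any dimension. It fails by polynomial factors for factors with many levels and for rough nonparametric models.

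## 1 Introduction

When cases are rare, an analyst usually keeps all of them and throws away most of the controls. This is often done once, before anyone knows which questions the data will be asked. How many controls must be kept so that those questions can still be answered? Does the number depend on the model? If too few are kept, how much information remains?

Wang (2020) answered these questions for the coefficients of a logistic regression of fixed dimension. The estimation error is governed by the number of cases, and under-sampled estimators are fully efficient once the ratio of controls to cases diverges. That paper ends with the conjecture that the same is true for more general models. Later work has confirmed it for smooth parametric log odds (Wang, Zhang and Wang, 2021) and for sparse models of growing dimension under a signal strength condition (Wang, Wang, Zhang and Zhang, 2026). Related sampling designs are studied by Fithian and Hastie (2014) and Keret and Gorfine (2023), and Dong et al. (2026) show that rare features need separate protection. These results concern particular estimators in models where asymptotic normality is available.

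There are also reasons to doubt the conjecture. The controls describe the covariate distribution, and knowledge of that distribution can change what is estimable (Robins and Ritov, 1997; Javanmard and Montanari, 2018; Zeng et al., 2024). In some two-sample problems the size of the larger sample affects the optimal rate (Bhattacharya and Valiant, 2015; Gao and Han, 2020). Each of these results treats a specific target in a specific model.

We compare the data sets themselves, through the decisions they allow. No smoothness, convexity or parametric form is assumed. To our knowledge, this gives the first characterization of the required number of controls that covers arbitrary bounded models. The findings are as follows.

- If the number of controls per case exceeds $1+\Gamma$ by a logarithmic factor, under-sampling costs no more than deleting an arbitrarily small fraction of the full data, plus an arbitrarily small additive error.
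- This condition is necessary for every model, up to a logarithmic factor.
- At every sampling rate that keeps at least one control per case, the same quantity determines how many cases the data are worth. For example, take Lipschitz log odds in four covariates and $m$ cases. About $m^2$ controls are needed, and with $m^{3/2}$ controls the data are worth only about $m^{3/4}$ cases.

Section 2 describes the model and the criterion. Sections 3 and 4 give the sufficient and the necessary condition. Section 5 combines them and works out examples, and Section 6 lists open questions. Proofs are in the appendix.

## 2 Model setups and assumptions

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent. The covariate has an unknown distribution $G$ on an arbitrary measurable space, and

$$
\Pr(y=1\mid x)=\frac{e^{\alpha+f(x)}}{1+e^{\alpha+f(x)}},\qquad f\in\mathcal F. \tag{1}
$$

The model $\mathcal F$ is any class of measurable functions with $|f|\le b$. The number $\alpha$ is a known reference level, and the unknown part of the intercept belongs to $f$. To avoid measurability issues we assume that $\mathcal F$ is separable in the supremum norm. All results are non-asymptotic, so $\mathcal F$ may change with $n$.

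The *under-sampled data* contain every case, and each control independently with probability $\pi_0$. The choice $\pi_0=1$ gives the full data. Put

$$
m=ne^{\alpha},\qquad N=n\pi_0 .
$$

We assume $2\le m\le N$ throughout. Up to factors depending on $b$, these are the expected numbers of cases and of retained controls.

### 2.1 How many cases are the data worth

A *decision problem of size $k$* has three parts: a finite action set $\mathcal A$, a reward $U:\mathcal F\times\mathcal A\to[0,1]$ with

$$
\sum_{a\in\mathcal A}U(f,a)\le k\qquad\text{for all }f,
$$

and a target $r:\mathcal F\to[0,1]$. The value of a possibly randomized rule $d$ at $G$ is

$$
\mathrm{Val}(d,G)=\inf_{f\in\mathcal F}\{\mathbb E_{f,G}\,U(f,d)-r(f)\}.
$$

Two kinds of problems are of main interest.

- **Tests.** A test between any two subsets of $\mathcal F$ has size 2. The target $r$ prescribes the level and the power function.
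- **Estimation.** Let $\tau(f)$ be any bounded parameter of fixed dimension, to be estimated at scale $\Delta$. Take $U(f,a)=\{1-|a-\tau(f)|^2/\Delta^2\}_+$ on a grid whose mesh is a small multiple of $\Delta$. The size does not depend on $\Delta$, and $\log|\mathcal A|=O\{\log(1/\Delta)\}$.

Our benchmark is an *oracle with $M$ cases*. It knows $G$, and it has $n'$ observations from (1) with $e^\alpha$ replaced by $M/n'$. Any $n'\ge N/2$ is allowed, so it may have as many controls as it likes. Let $V(M,n',G)$ be the supremum of the values of its rules. Fix a tolerance $\eta\in(0,1/8]$.

**Definition.** The under-sampled data are *worth $M$ cases* for a decision problem if a single rule $d$ based on them satisfies

$$
\mathrm{Val}(d,G)\ge V(M,n',G)-\eta\qquad\text{for every }G\text{ and every }n'\ge N/2. \tag{2}
$$

The rule does not know $G$, yet it is compared with the oracle at each $G$ separately.

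### 2.2 Complexity of the model

Points $z_1,\dots,z_D$ are *$\gamma$-shattered* if there are numbers $t_j$ such that, for each $\sigma\in\{\pm1\}^D$, some $f\in\mathcal F$ has $\sigma_j\{f(z_j)-t_j\}\ge\gamma$ for all $j$. The fat-shattering dimension $\mathrm{fat}_\gamma(\mathcal F)$ is the supremum of such $D$. Define

$$
\Gamma(\epsilon)=\sup_{\gamma\ge\epsilon}\ \gamma^2\,\mathrm{fat}_\gamma(\mathcal F).
$$

## 3 Efficiency of under-sampled data

**Theorem 1.** *There are constants $c,C>0$, depending only on $b$, $k$ and $\eta$, with the following property. Suppose that $e^\alpha\le c$, $1\le M\le(1-\eta)m$, and*

$$
N\ge C\,M\,\{1+\Gamma(c/\sqrt M)\}\,\log^7(N|\mathcal A|). \tag{3}
$$

*Then the under-sampled data are worth $M$ cases for every decision problem of size $k$ with action set $\mathcal A$.*

**Remark 1.** Take $n'=\lfloor(1-\eta)n\rfloor$ and $M=n'e^\alpha$. The oracle then holds the full data with a fraction $\eta$ removed. Under (3), the under-sampled data match its level and power, or its minimax truncated squared error, to within $\eta$. Thus leading constants are preserved as well as rates.

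**Remark 2.** Given the retained covariates, the labels again follow (1) with a shifted intercept, as is familiar from case-control studies (Prentice and Pyke, 1979). Our rule is the minimax rule in this conditional experiment, after thinning the cases to about $M$. Conditioning of this kind is used for linear functionals by Armstrong and Kolesár (2021). The difficulty is that the least favorable prior depends on the retained covariates, so all priors must be handled at once.

The next proposition does this. For a list $S$ of covariates, consider independent labels with odds $\kappa e^{f(x)}$, $x\in S$. Let $R(\mu;S,\kappa)$ be the largest expected reward under a finitely supported prior $\mu$ on $\mathcal F$. For $\epsilon>0$ write $\ell_s=\log(es|\mathcal A|/\epsilon)$.

**Proposition 1.** *There are $c,C>0$, depending only on $b$, $k$ and $\eta$, such that the following holds. Let $S$ and $X$ be independent samples from $G$, of sizes $s$ and $n'$. Suppose that $M\ge1$, $0<\epsilon\le c/\sqrt M$, $\kappa\le c$, $\kappa'=M/n'\le c$, and $(1+\eta/2)M\le\kappa s\le2M$. Then*

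$$
\mathbb E\sup_\mu\{R(\mu;X,\kappa')-R(\mu;S,\kappa)\}
\le\frac\eta4+CM\Big[\epsilon^2+\{1+\Gamma(\epsilon)\}\Big(\frac{\ell_s^7}{s}+\frac{\ell_{n'}^7}{n'}\Big)\Big].
$$

The proof turns the events of one sample on while turning those of the other off, in the spirit of the interpolation of Franz and Leone (2003). The derivative of a smoothed Bayes reward is a difference of two sums of nonnegative gains. The slight surplus of cases in $S$ absorbs a small relative error between these sums. No consistent estimator or normal approximation is needed.

## 4 Efficiency loss due to too few controls

**Theorem 2.** *There is a constant $C$, depending only on $b$ and $\eta$, with the following property. Suppose that $1\le M\le m$ and*

$$
M\,\Gamma(C/\sqrt M)\ge C\,N\log^3N. \tag{4}
$$

*Then there are disjoint sets $\mathcal F_+,\mathcal F_-\subset\mathcal F$ and a finite set $\mathcal G$ of covariate distributions such that:*

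1. *for every $G\in\mathcal G$ and $n'\ge N/2$, the oracle with $M$ cases can test $\mathcal F_+$ against $\mathcal F_-$ with all error probabilities at most $\eta$;*
2. *every test based on the under-sampled data has error probability at least $1/2-\eta$ for some $G\in\mathcal G$ and some $f\in\mathcal F_+\cup\mathcal F_-$.*

*In particular, the under-sampled data are not worth $M$ cases for this test.*

**Remark 3.** Suppose also that the full data satisfy the conditions of Theorem 1, with $\pi_0=1$. Then they solve this test with errors at most $2\eta$ without knowing $G$. The failure is then caused entirely by discarding controls.

**Remark 4.** A stratum can produce many cases because its risk is high or because it is large, and only controls separate the two explanations. A rich model admits many small strata which together hold plenty of cases, while each holds almost no retained controls. The proof makes the two explanations indistinguishable by moment matching, a method used for support size estimation by Valiant and Valiant (2011) and Wu and Yang (2019).

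**Remark 5.** Part 2 also holds for any scheme that can be run on a uniform under-sample whose rate satisfies (4). This includes nonuniform negative sampling with probabilities bounded by that rate, even if a pilot estimate is fitted on the under-sample.

## 5 How much information remains

Let $m_{\rm eff}$ be the supremum of the $M\in[1,m]$ such that the under-sampled data are worth $M$ cases for all problems with two actions. The next statement combines the two theorems, using that the left side of (4) is nondecreasing in $M$.

**Corollary 1.** *There are $c,C>0$, depending only on $b$ and $\eta$, such that for $e^\alpha\le c$ and $1\le M\le(1-\eta)m$,*

$$
\begin{aligned}
M\{1+\Gamma(c/\sqrt M)\}\le cN/\log^7N&\quad\Longrightarrow\quad m_{\rm eff}\ge M,\\
M\,\Gamma(C/\sqrt M)\ge CN\log^3N&\quad\Longrightarrow\quad m_{\rm eff}\le M.
\end{aligned}
$$

For a fixed model, it follows that a polylogarithmic number of controls per case suffices if and only if $\mathrm{fat}_\gamma(\mathcal F)\le\gamma^{-2}\,\mathrm{polylog}(1/\gamma)$ as $\gamma\to0$. We give three examples.

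**Norm-bounded models.** Suppose that the Rademacher average of $\mathcal F$ on any $s$ points is at most $\varrho/\sqrt s$. On a $\gamma$-shattered set this average is at least $\gamma$, so $\Gamma\le\varrho^2$. This covers $f(x)=\langle\theta,x\rangle$ with $|\theta|\le b$ and $|x|\le1$ in any separable Hilbert space, with $\varrho=b$. It also covers ReLU networks of any width with bounded inputs, depth and Frobenius norms (Golowich, Rakhlin and Shamir, 2018).

**Logistic regression with $d$ coefficients.** Here $\mathrm{fat}_\gamma\le d$, so $\Gamma\le b^2d$. Equality holds, for $\epsilon\le b$, when the covariate is a factor with $d$ levels and the coefficients range over $[-b,b]$. In that model the hard test in Theorem 2 can be taken to be a test of the sign of the average coefficient.

**Hölder log odds.** For a Hölder ball of smoothness $\beta$ on $[0,1]^d$, the classical entropy bound and disjoint bump functions give $\mathrm{fat}_\gamma\asymp\gamma^{-d/\beta}$ as $\gamma\to0$.

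Table 1 summarizes the consequences, omitting constants and logarithms.

**Table 1.** Controls needed and information retained.

| Model | Controls needed for no loss | $m_{\rm eff}$ with $N\ge m$ controls |
|---|---|---|
| Norm-bounded linear, kernel or network | $m$ | $m$ |
| Factor with $d\le N$ levels | $md$ | $\min(m,\,N/d)$ |
| Hölder, $\beta\ge d/2$ | $m$ | $m$ |
| Hölder, $\beta<d/2$ | $m^{d/(2\beta)}$ | $\min(m,\,N^{2\beta/d})$ |

In the second and fourth rows, $m_{\rm eff}$ can be determined by $N$ alone even though $N/m\to\infty$. The information is then limited by the controls, which reverses the conclusion for fixed dimension. This applies to the full data too, by taking $N=n$.

## 6 Discussion and future research

The number of controls needed per case is a property of the model, and $1+\Gamma(m^{-1/2})$ determines it up to logarithms. Several questions remain.

We have not optimized the logarithms. In particular, Theorem 1 does not recover the logarithm-free condition of Wang (2020) for fixed dimension and fixed $G$, and it assumes bounded log odds where he assumed exponential moments. Our rule is not claimed to be computationally efficient. Theorem 2 concerns the hardest question and covariate distribution, so a particular question may need fewer controls. Rewards that depend on $G$, such as classification error, are not treated. Finally, sampling probabilities computed from all $n$ covariates, as in Dong et al. (2026), fall outside Theorem 2. It would be useful to know how much they can save in a general model.

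# Appendix

In Sections A.1–A.3, $c$ and $C$ depend only on $b$, $k$ and $\eta$, and may change from line to line. They do not depend on $\epsilon$, which is taken to be below a small constant. Put

$$
\delta=\eta/20,\qquad \Gamma_*=1+\Gamma(\epsilon).
$$

Priors and posteriors are finitely supported, and $q[\cdot]$ denotes a mean over $f\sim q$. We regard $U=U(f,\cdot)$ as a vector in the convex set

$$
\mathcal U=\Big\{u\in[0,1]^{\mathcal A}:\sum_au_a\le k\Big\},
$$

and $|\cdot|$ is the Euclidean norm.

We may assume that $\mathcal F$ is countable. Indeed, choose a countable subset whose triples $(f,U(f,\cdot),r(f))$ are dense. This leaves the value of every rule unchanged and does not increase $\Gamma$.

## A.1 Auxiliary lemmas

For a convex function $\psi$, write $D_\psi(u,z)=\psi(u+z)-\psi(u)-\langle\nabla\psi(u),z\rangle$.

**Lemma A.1.** *There is a smooth convex $\psi$ with $\max_au_a\le\psi(u)\le\max_au_a+5\delta$ on $\mathcal U$ such that, whenever $u,u+z,u',u'+z'\in\mathcal U$,*

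$$
c|z|\le D_\psi(u,z)^{1/2}\le C|z|,\qquad
|D_\psi(u,z)^{1/2}-D_\psi(u',z')^{1/2}|\le C(|u-u'|+|z-z'|).
$$

*Proof.* Choose an even integer $\nu\ge1/\delta$ with $k^{1/\nu}\le1+\delta$, and set

$$
\psi(u)=\Big(\delta^\nu+\sum_au_a^\nu\Big)^{1/\nu}+\frac\delta k|u|^2 .
$$

For $u\in\mathcal U$ with largest coordinate $u_*$, we have $|u|^2\le k$ and

$$
\Big(\sum_au_a^\nu\Big)^{1/\nu}\le k^{1/\nu}u_*^{1-1/\nu}\le(1+\delta)(u_*+\delta).
$$

This gives the bounds on $\psi$.

On $\mathcal U$, the quantity $\delta^\nu+\sum_au_a^\nu$ lies in $[\delta^\nu,1+k]$. Its first three derivatives have operator norms at most $\nu\sqrt k$, $\nu^2$ and $\nu^3$. Hence $\nabla^2\psi$ is bounded and Lipschitz, with constants free of $|\mathcal A|$. It is at least $(2\delta/k)I$, because the first term of $\psi$ is convex.

Now $D_\psi(u,z)=z^{\mathsf T}Hz$, where $H=\int_0^1(1-t)\nabla^2\psi(u+tz)\,dt$. This matrix satisfies $cI\le H\le CI$ and is Lipschitz in $(u,z)$. Since $|z|\le2\sqrt k$, the remaining claims follow. ∎

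For a positive function $h$ on $\mathcal F$, define

$$
z(q,h)=\frac{\mathrm{Cov}_q(U,h)}{q[h]},\qquad
B(q,h)=q[h]\,D_\psi\{q[U],z(q,h)\},\qquad
I_q(x)=B(q,e^{f(x)}).
$$

The vector $q[U]+z(q,h)=q[Uh]/q[h]$ lies in $\mathcal U$. Also $B(q,th)=tB(q,h)$ for $t>0$, and $0\le I_q\le C$.

We will need the following linearization. Let $\lambda=e^{f(x)}$ and $h=\lambda/(1+\tau\lambda)$, where $0\le\tau\le c$. Then

$$
|B(q,h)-I_q(x)|\le\delta I_q(x)+C\tau^2\{\mathrm{Var}_q(\lambda)\}^2. \tag{A.1}
$$

To see this, expand $h$ as a function of $\lambda$ around $q[\lambda]$. The slope is $1+O(\tau)$, and the remainder is at most $\tau(\lambda-q[\lambda])^2$ in absolute value. Since $q[h]=\{1+O(\tau)\}q[\lambda]$,

$$
|z(q,h)-z(q,\lambda)|\le C\tau\{|z(q,\lambda)|+\mathrm{Var}_q(\lambda)\}.
$$

Lemma A.1 then gives $|B(q,h)^{1/2}-I_q^{1/2}|\le C\tau\{I_q^{1/2}+\mathrm{Var}_q(\lambda)\}$, and Young's inequality yields (A.1).

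**Lemma A.2.** *Fix any $s$ points and use the maximum norm over them.*

*(a) For $4\epsilon\le\gamma\le1$, the class $\mathcal F$ has a $\gamma$-cover of log size at most $C\Gamma_*\ell_s^2/\gamma^2$.*

*(b) There is a constant $C_1$ such that, for $C_1\epsilon\le\gamma\le1$, the class $\{I_q^{1/2}\}$ of all priors $q$ has a $\gamma$-cover of log size at most $C\Gamma_*\ell_s^6/\gamma^2$.*

*Proof.* (a) We use the bound of Alon et al. (1997), in the form of Anthony and Bartlett (1999, Theorem 12.8). If the range has length $B_0$ and $1\le d=\mathrm{fat}_{\gamma/4}\le s$, the covering number is at most

$$
2(4sB_0^2/\gamma^2)^{d\log_2\{4eB_0s/(d\gamma)\}}.
$$

If $d>s$ we use a grid, and if $d=0$ one function suffices. The claim follows from $d\le16\Gamma(\epsilon)/\gamma^2$.

(b) We apply Maurey's sampling argument at each scale, a standard device for convex hulls (see Carl, Kyrezi and Pajor, 1999). By Lemma A.1, $I_q(x)^{1/2}$ is a $C$-Lipschitz function of

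$$
T_q(x)=\big(q[Ue^{f(x)}],\ q[e^{f(x)}],\ q[U]\big)\in\mathbb R^{2|\mathcal A|+1}.
$$

Let $\mathcal H$ consist of the coordinate vectors of this space multiplied by $0$, by $1$, or by $e^f$ with $f\in\mathcal F$. Then $T_q\in(2k+1)\,\mathrm{conv}(\mathcal H)$. It therefore suffices to prove the bound for $\mathrm{conv}(\mathcal H)$, in the norm $\max_i|\cdot(x_i)|$.

Choose $J$ with $2^{-J}\in(\gamma/4,\gamma/2]$. For $0\le j\le J$, part (a) gives a $2^{-j}$-cover of $\mathcal H$ of log size at most $C\Gamma_*\ell_s^24^j$. By taking differences of successive approximations, each $h\in\mathcal H$ is within $\gamma/2$ of a sum $\sum_{j=0}^Jh_j$. Here $h_j$ has norm at most $C2^{-j}$ and belongs to a set of log size at most $C\Gamma_*\ell_s^24^j$.

Consider any mixture of elements of $\mathcal H$. By the bounded differences inequality, an average of $K$ independent, identically distributed vectors of length at most $a$ is within $a(1+t)/\sqrt K$ of its mean, except with probability $e^{-t^2/2}$. Take a union bound over the $s$ points. It follows that the mixture mean of $h_j$ is within $\gamma/\{2(J+1)\}$ of some average of

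$$
K_j=\lceil C4^{-j}(J+1)^2\ell_s/\gamma^2\rceil
$$

of its possible values. Sums of such averages form a $\gamma$-cover. Since $J+1\le C\ell_s$, its log size is at most

$$
\sum_{j=0}^JK_j\,C\Gamma_*\ell_s^24^j\le C\Gamma_*\ell_s^6/\gamma^2 .\qquad∎
$$

The next lemma is an optimistic rate of the type proved by Srebro, Sridharan and Tewari (2010). We need a version that ignores scales below $\epsilon$. We prove it by offset symmetrization (see Liang, Rakhlin and Sridharan, 2015).

**Lemma A.3.** *Let $(x_i,\omega_i)$, $i\le s$, be independent with law $G\times\mathrm{Uniform}(0,1)$, and write $GI_q=\int I_q\,dG$. Define*

$$
\Delta^-=\sup_q\Big\{(1-\delta)^2GI_q-\frac1s\sum_iI_q(x_i)\mathbf 1(\omega_i>\delta)\Big\},\qquad
\Delta^+=\sup_q\Big\{\frac1s\sum_iI_q(x_i)-(1+\delta)GI_q\Big\}.
$$

*Both are nonnegative, and both have expectation at most $C(\epsilon^2+\Gamma_*\ell_s^7/s)$.*

*Proof.* They are nonnegative because $I_q=0$ when $q$ is a point mass. Let $\phi$ range over the functions $I_q^{1/2}\mathbf 1(\omega>\delta)$ for $\Delta^-$, and over $I_q^{1/2}$ for $\Delta^+$. Lemma A.2(b) applies to both classes.

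Introduce an independent second sample, and use the identities

$$
\begin{aligned}
(1-\delta)a'-a&=(1-\delta/2)(a'-a)-(\delta/2)(a+a'),\\
a-(1+\delta)a'&=(1+\delta/2)(a-a')-(\delta/2)(a+a').
\end{aligned}
$$

After symmetrization, it suffices to show that for any fixed $s$ points and independent random signs $\sigma_i$,

$$
\mathbb E\sup_\phi\sum_i(\sigma_i-\delta/3)\phi_i^2\le C(s\epsilon^2+\Gamma_*\ell_s^7). \tag{A.2}
$$

Let $\rho^2=1+\delta/12$ and $t_l=t_0\rho^l$, where $t_0=2C_1\epsilon/(\rho-1)$. At most $C\ell_s$ of these levels lie below the uniform bound on $\phi$. For each such $l$, approximate $\phi$ to within $(t_{l+1}-t_l)/2$ by an element of a cover. Let $E_l$ be the set of indices at which the approximation exceeds $(t_l+t_{l+1})/2$. Then

$$
\{i:\phi_i>t_{l+1}\}\subset E_l\subset\{i:\phi_i>t_l\},
$$

and $E_l$ ranges over a family of log size at most $C\Gamma_*\ell_s^6/t_l^2$.

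Put $H_i=\sum_l(t_{l+1}^2-t_l^2)\mathbf 1(i\in E_l)$. If $\phi_i\le t_0$, then $H_i=0$. If $t_j<\phi_i\le t_{j+1}$, then both $\phi_i^2$ and $H_i+t_0^2$ lie in $[t_j^2,t_{j+1}^2]$. In either case $|\phi_i^2-H_i|\le(\delta/12)H_i+2t_0^2$, and so

$$
(\sigma_i-\delta/3)\phi_i^2\le(\sigma_i-\delta/6)H_i+4t_0^2 .
$$

Since $\mathbb E\exp\{(\delta/3)(\sigma_i-\delta/6)\}\le1$,

$$
\mathbb E\max_{E_l}\sum_{i\in E_l}(\sigma_i-\delta/6)\le C\Gamma_*\ell_s^6/t_l^2 .
$$

Multiplying by $t_{l+1}^2-t_l^2$ and summing over $l$ proves (A.2). ∎

**Lemma A.4.** *Fix points $x_1,\dots,x_s$, and suppose that $\kappa\le1$, $\kappa s\le2M$, $\epsilon\le M^{-1/2}$ and $0<t\le1$. Put $p_i(f)=\kappa e^{f(x_i)}/(1+\kappa e^{f(x_i)})$. Draw $f$ from any prior, and then independent labels $y_i\sim\mathrm{Bernoulli}\{tp_i(f)\}$. Let $q$ be the posterior given these labels and any further data. Then*

$$
\kappa\,\mathbb E\sum_i\{\mathrm{Var}_q(e^{f(x_i)})\}^2\le C\min(M,\ \Gamma_*\ell_s^3/t).
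$$

*Proof.* The bound $CM$ is immediate. Draw $f'$ from $q$, independently of $f$ given the data. Then $(f',y)$ and $(f,y)$ have the same law. By Jensen's inequality, the left side is at most $C\kappa\,\mathbb E\sum_i|f(x_i)-f'(x_i)|^4$.

Fix $\gamma\in[4\epsilon,1]$. Let $\hat f$ and $\hat f'$ be the approximations of $f$ and $f'$ in the cover of Lemma A.2(a). Let $v_i$ be the sign of $(\hat f-\hat f')(x_i)$ if this difference exceeds $3\gamma$ in absolute value, and zero otherwise. Then $v_i\ne0$ whenever $|f-f'|(x_i)>5\gamma$. Also, $v_i\ne0$ implies $v_i(f-f')(x_i)\ge\gamma$. Thus, for some $c_1>0$,

$$
t\sum_iv_i\{p_i(f)-p_i(f')\}\ge c_1t\kappa\gamma\|v\|_1 .
$$

Define

$$
Z(f,y)=\max_v\Big[\Big|\sum_iv_i\{y_i-tp_i(f)\}\Big|-\frac{c_1}4t\kappa\gamma\|v\|_1\Big],
$$

where the maximum is over all $v$ arising from pairs of elements of the cover. For the vector $v$ of the pair $(f,f')$, the previous display gives

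$$
(c_1/2)\,t\kappa\gamma\|v\|_1\le Z(f,y)+Z(f',y).
$$

For $|\vartheta|\le1$ we have $\mathbb E[e^{\vartheta\{y_i-tp_i(f)\}}\mid f]\le e^{\vartheta^2tp_i(f)}$. Take $\vartheta=c\gamma$ with $c$ small. Then $\mathbb Ee^{\vartheta Z}$ is at most twice the number of vectors $v$, so $\mathbb EZ\le C\Gamma_*\ell_s^2/\gamma^3$. Therefore

$$
\kappa\,\mathbb E\,\#\{i:|f-f'|(x_i)>5\gamma\}\le\frac{C\Gamma_*\ell_s^2}{t\gamma^4}.
$$

Finally, $|f-f'|^4\le C\epsilon^4+C\sum_\gamma\gamma^4\mathbf 1(|f-f'|>5\gamma)$, where the sum is over dyadic $\gamma\in[4\epsilon,1]$. There are at most $C\ell_s$ terms, and $\kappa s\epsilon^4\le2$. ∎

## A.2 Proof of Proposition 1

Fix $S=(x_i)$, $X=(x'_j)$ and $\mu$. Let $p_i(f)$ and $p'_j(f)$ be the probabilities with odds $\kappa e^{f(x_i)}$ and $\kappa'e^{f(x'_j)}$. For $t\in[0,1]$, draw $f\sim\mu$ and then independent labels

$$
y_i\sim\mathrm{Bernoulli}(tp_i),\qquad y'_j\sim\mathrm{Bernoulli}\{(1-t)p'_j\}.
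$$

Let $q_t$ be the posterior and $\Psi(t)=\mathbb E\,\psi(q_t[U])$. By Lemma A.1,

$$
R(\mu;X,\kappa')-R(\mu;S,\kappa)\le\Psi(0)-\Psi(1)+5\delta. \tag{A.3}
$$

**The derivative.** For a measure $\zeta$ on the support of $\mu$, put $\Phi(\zeta)=\zeta[1]\,\psi(\zeta[U]/\zeta[1])$, with $\Phi(0)=0$. This function is homogeneous of degree one. If $q=\zeta/\zeta[1]$, direct differentiation gives

$$
\Phi(\zeta h)-\Phi'(\zeta)[\zeta h]=\zeta[1]\,B(q,h).
$$

The function $\Psi(t)$ is the sum, over all label configurations, of $\Phi$ applied to the prior times the likelihood. It is continuous on $[0,1]$ and smooth on $(0,1)$.

Fix all labels except $y_i$, and let $\zeta$ be the prior times their likelihood. The two values of $y_i$ contribute $t\Phi(\zeta p_i)+\Phi(\zeta_0)$, where $\zeta_0=\zeta(1-tp_i)$. With $\zeta$ held fixed, the derivative of this contribution is

$$
\Phi(\zeta p_i)-\Phi'(\zeta_0)[\zeta p_i]=\zeta_0[1]\;B\Big(\frac{\zeta_0}{\zeta_0[1]},\frac{p_i}{1-tp_i}\Big).
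$$

Here $\zeta_0[1]$ is the probability of the configuration with $y_i=0$. The chain rule therefore gives

$$
\Psi'(t)=\mathbb E\sum_{i:\,y_i=0}B\Big(q_t,\frac{p_i}{1-tp_i}\Big)
-\mathbb E\sum_{j:\,y'_j=0}B\Big(q_t,\frac{p'_j}{1-(1-t)p'_j}\Big).
$$

**Linearization.** We have

$$
\frac{p_i}{1-tp_i}=\frac{\kappa e^{f(x_i)}}{1+(1-t)\kappa e^{f(x_i)}},
$$

and there is a similar formula for the second sum. By (A.1) and $B\ge0$,

$$
\Psi'(t)\ge\mathbb E\Big[(1-\delta)\kappa\sum_{i:\,y_i=0}I_{q_t}(x_i)-(1+\delta)\kappa'\sum_jI_{q_t}(x'_j)\Big]-\mathrm{Rem}(t), \tag{A.4}
$$

where

$$
\mathrm{Rem}(t)=C\kappa^3\,\mathbb E\sum_i\{\mathrm{Var}_{q_t}(e^{f(x_i)})\}^2+C\kappa'^3\,\mathbb E\sum_j\{\mathrm{Var}_{q_t}(e^{f(x'_j)})\}^2 .
$$

Apply Lemma A.4 to the first sum with $t$, and to the second with $1-t$. For $a\ge1$ we have $\int_0^1\min(M,a/t)\,dt\le a(1+\log M)$, and $\log M\le2\log(1/\epsilon)$. Hence

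$$
\int_0^1\mathrm{Rem}(t)\,dt\le C\Gamma_*(\kappa^2\ell_s^4+\kappa'^2\ell_{n'}^4)
\le CM\Gamma_*\Big(\frac{\ell_s^7}s+\frac{\ell_{n'}^7}{n'}\Big). \tag{A.5}
$$

**The main term.** Generate the labels as $y_i=\mathbf 1(\omega_i\le tp_i)$, with independent uniform $\omega_i$. For small $c$ we have $p_i\le\delta$, so $\omega_i>\delta$ implies $y_i=0$. Take $\Delta^-$ from Lemma A.3 for $(S,\omega)$, and $\Delta^+$ for $X$. These are suprema over all priors, so they apply to the random posterior $q_t$. The bracket in (A.4) is thus at least

$$
\{(1-\delta)^3\kappa s-(1+\delta)^2M\}\,GI_{q_t}-2M(\Delta^-+\Delta^+).
$$

The coefficient of $GI_{q_t}$ is nonnegative, because $\kappa s\ge(1+10\delta)M$.

Now integrate (A.4) and use (A.3) and (A.5):

$$
R(\mu;X,\kappa')-R(\mu;S,\kappa)\le5\delta+2M(\mathbb E_\omega\Delta^-+\Delta^+)+CM\Gamma_*\Big(\frac{\ell_s^7}s+\frac{\ell_{n'}^7}{n'}\Big).
$$

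The right side does not depend on $\mu$. Take the supremum over $\mu$, average over $S$ and $X$, and apply Lemma A.3. ∎

## A.3 Proof of Theorem 1

**The rule.** Put $m'=M/(1-\eta)\le m$, and keep each case independently with probability $m'/m$. Let $\tilde S$ list the covariates of the remaining cases and the retained controls. Given the remaining indices and $\tilde S$, the labels are independent with odds $\kappa e^{f(x)}$, where $\kappa=m'/N$.

For any list $S$, the rules based on such labels form a compact convex set of finite dimension. The minimax theorem for finite subsets of $\mathcal F$, together with compactness, gives

$$
v(S):=\max_d\inf_f\{\mathbb E_f[U(f,d)\mid S]-r(f)\}=\inf_\mu\{R(\mu;S,\kappa)-\mu[r]\}.
$$

Note that $|v|\le1$, and that $v$ cannot decrease when points are added to $S$.

Let $d$ attain $v(\tilde S)$ to within $\delta$. Choosing it from a finite grid of rules makes it measurable in $\tilde S$. It depends on neither $G$ nor $n'$. For every $f$ and $G$,

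$$
\mathbb E_{f,G}\,U(f,d)-r(f)\ge\mathbb E_{f,G}\,v(\tilde S)-\delta .
$$

**Removing the dependence of the covariates on $f$.** Generate the original labels from independent uniforms $\omega_i$, as above. Give each unit an independent Bernoulli$(\pi_0)$ mark, and retain a control if it is marked. For small $c$ we have $e^{\alpha+b}\le\delta$, so every marked unit with $\omega_i>\delta$ is in $\tilde S$.

These units are selected independently of their covariates. Their number is binomial with mean $(1-\delta)N$. Let $S$ be a sample from $G$ of size $s=\lceil(1-2\delta)N\rceil$. Chebyshev's inequality and the monotonicity of $v$ give

$$
\mathrm{Val}(d,G)\ge\mathbb E\,v(S)-\delta-\frac2{\delta^2N}. \tag{A.6}
$$

**Comparison with the oracle.** Let $X$ be the oracle's covariates and $\kappa'=M/n'$. For every prior, $V(M,n',G)\le\mathbb E_XR(\mu;X,\kappa')-\mu[r]$. Hence, for every $S$,

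$$
V(M,n',G)\le v(S)+\mathbb E_X\sup_\mu\{R(\mu;X,\kappa')-R(\mu;S,\kappa)\}. \tag{A.7}
$$

When the constant in (3) is large, $\kappa$ and $\kappa'$ are small, $N/2\le s\le N$, and $(1+\eta/2)M\le\kappa s\le2M$. So Proposition 1 applies. Take $\epsilon=c/\sqrt M$, with $c$ so small that its term $CM\epsilon^2$ is at most $\eta/8$.

Since $s,n'\ge N/2$ and $M\le N$,

$$
\frac{\ell_s^7}s+\frac{\ell_{n'}^7}{n'}\le\frac{C\log^7(N|\mathcal A|)}N .
$$

By (3), the last term in (A.7) then has expectation at most $\eta/2$. Also $\delta+2/(\delta^2N)\le\eta/2$, because (3) forces $N$ to be large. Combining (A.6) and (A.7) proves (2). ∎

## A.4 Proof of Theorem 2

Shattering constrains function values only by inequalities. We first extract a set of points on which the values are almost exactly prescribed. The counting method is that of Alon et al. (1997); see also Anthony and Bartlett (2000).

**Lemma A.5.** *Suppose that $D_0\ge1$ points are $\gamma$-shattered. Let $\rho>0$ and $Q=2b/\rho+3$. Then there are $D\ge c_0D_0/\log^2Q$ points $z_j$ and numbers $a_j^+\ge a_j^-+2\gamma$ such that, for each $\sigma\in\{\pm1\}^D$, some $f_\sigma\in\mathcal F$ satisfies $|f_\sigma(z_j)-a_j^{\sigma_j}|\le\rho$ for all $j$. Here $c_0>0$ is an absolute constant.*

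*Proof.* Choose one shattering function for each of the $2^{D_0}$ sign patterns. Round its values to $\rho\mathbb Z$, upward where the sign is $+$ and downward where it is $-$. At most $Q$ values occur.

A *cube* is a set $J$ of coordinates together with numbers $(a_j^+,a_j^-)_{j\in J}$. A set $E$ of patterns *realizes* the cube if every sign vector on $J$ is the restriction of a pattern in $E$ whose rounded values on $J$ are the corresponding $a_j^\pm$. Let $\chi(E)$ count the realized cubes, including the empty one.

Suppose that $|E|\ge2^{D_0/2}$. By subadditivity of entropy, some coordinate $j$ has entropy at least half a bit under the uniform law on $E$. Each sign then has frequency at least $1/10$ there. Keep the most common rounded value for each sign. This gives subsets $E_+$ and $E_-$, each of size at least $|E|/(10Q)$.

Cubes realized by these subsets do not use $j$. A cube realized by both extends to one that does use $j$. Hence $\chi(E)\ge\chi(E_+)+\chi(E_-)$. Iterating from the full set of patterns gives

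$$
\log_2\chi\ge\frac{D_0}{2\log_2(10Q)}.
$$

If $D$ is the largest dimension of a realized cube, then $D\ge1$ and $\chi\le(eD_0Q^2/D)^D$. So $x=D_0/D$ satisfies $x\le2\log_2(10Q)\log_2(exQ^2)$. This forces $x\le c_0^{-1}\log^2Q$. ∎

**Lemma A.6.** *For each integer $L\ge1$ there are finitely supported random variables $W\in[1,40L^2]$ and $\xi\in\{\pm1\}$ such that*

$$
\mathbb EW\le4,\qquad\mathbb E\xi\ge1/2,\qquad\mathbb E(\xi W^j)=0\quad(1\le j\le L).
$$

*Moreover, for $0\le\Lambda\le1/(500L)$,*

$$
\sum_{l\ge1}\big|\mathbb E\{\xi e^{-\Lambda W}(\Lambda W)^l/l!\}\big|\le2^{-L}. \tag{A.8}
$$

*Proof.* Let $t_i=1+4i^2$. Draw $(i,a)$ from $\{-L,\dots,L\}\times\{1,8\}$ with probability proportional to $\binom{2L}{L+i}/(at_i^2)$. Set $W=at_i$. Set $\xi=(-1)^i$ if $a=1$, and $\xi=-(-1)^i$ if $a=8$. Then $\mathbb E(\xi W^j)$ is proportional to

$$
(1-8^{j-1})\sum_i(-1)^i\binom{2L}{L+i}t_i^{\,j-2}.
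$$

For $j=1$ the first factor vanishes. For $2\le j\le L$, the sum is a finite difference of order $2L$ of a polynomial of lower degree, so it vanishes.

The central binomial coefficient is the largest, $\sum_{i\ne0}t_i^{-2}<0.1$, and $\sum_it_i^{-1}<2$. Thus $\Pr(i=0,a=1)>3/4$, which gives $\mathbb E\xi\ge1/2$, and $\mathbb EW\le4$.

To prove (A.8), expand the exponential. All terms of degree at most $L$ in $W$ vanish, so the sum is at most

$$
\sum_{j>L}\frac{(80\Lambda L^2)^j}{j!}\le\sum_{j>L}(0.16e)^j\le2^{-L}.\qquad∎
$$

*Proof of Theorem 2.* We choose constants $A_0$, then $A_1$, then $C$, each large in terms of $b$, $\eta$ and the earlier ones. The symbol $C_b$ denotes constants that depend only on $b$.

**Construction.** By (4), there is $\gamma\ge C/\sqrt M$ with $M\gamma^2\,\mathrm{fat}_\gamma\ge(C/2)N\log^3N$. Necessarily $\gamma\le b$. So $N\ge M\ge C^2/b^2$, and $N$ is as large as we need. Put

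$$
\rho=N^{-2},\qquad D=\Big\lceil\frac{A_1N\log N}{M\gamma^2}\Big\rceil,\qquad
g=\frac{A_0}{M\gamma^2D},\qquad L=\lceil\log_2(8D/\eta)\rceil .
$$

For large $C$ we have $Dg\le1$, $D\ge128/\eta$, $L\le3\log N$ and $\rho<\gamma$. Also, Lemma A.5 supplies a cube on at least $D+1$ points.

Keep $D$ free coordinates $z_1,\dots,z_D$, fix the signs of the others, and call one of those others $z_0$. We obtain distinct functions $f_\sigma\in\mathcal F$, $\sigma\in\{\pm1\}^D$. On $z_0,\dots,z_D$, each is within $\rho$ of an ideal function $f^\circ_\sigma$ with

$$
f^\circ_\sigma(z_j)=a_j^{\sigma_j}\quad(j\ge1),\qquad f^\circ_\sigma(z_0)=a_0 .
$$

All distributions $G$ below are supported on these points. Replacing $f_\sigma$ by $f^\circ_\sigma$ changes the law of either data set by at most $C_bm\rho\le C_b/N$ in total variation. We therefore work with $f^\circ_\sigma$.

For $h=\pm1$, let

$$
\mathcal F_h=\Big\{f_\sigma:h\sum_j\sigma_j\ge D/4\Big\}.
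$$

Draw $(W_j,\xi_j)$, $j\le D$, independently from Lemma A.6. Give $z_0$ the weight $w_0=1$ and $z_j$ the weight $w_j=gW_j$. Let $G$ be the normalized weights. The total weight is at least 1 and has mean at most 5. Let $\mathcal G$ consist of the distributions that arise with total weight at most $40/\eta$.

**The oracle succeeds.** Let $p_j^\pm$ be the oracle's event probabilities at the values $a_j^\pm$. Put $\bar p_j=(p_j^++p_j^-)/2$ and $d_j=(p_j^+-p_j^-)/2$. Then $p_j^\pm\le C_bM/n'$ and $d_j\ge\gamma M/(C_bn')$. The statistic

$$
T=\frac1{n'D}\sum_{i=1}^{n'}\sum_{j=1}^D\frac{\mathbf 1(x_i=z_j)(y_i-\bar p_j)}{G(z_j)\,d_j}
$$

has mean $D^{-1}\sum_j\sigma_j$. For $G\in\mathcal G$ we have $G(z_j)\ge\eta g/40$, so

$$
\mathrm{Var}(T)\le\frac{C_b}{\eta Mg\gamma^2D}=\frac{C_b}{\eta A_0}.
$$

For large $A_0$, Chebyshev's inequality shows that the sign of $T$ errs with probability at most $\eta/2$. Adding the replacement error proves part 1.

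**Reduction of the under-sampled data.** Generate labels from uniforms $\omega_i$ and retain controls by marks, as in Section A.3. Every retained unit belongs to the set $\mathcal I$ of units that are marked or have $\omega_i\le e^{\alpha+b+1}$. This set is independent of the covariates. Its size is binomial with mean at most $N_1=(1+e^{b+1})N$. The under-sampled data are a function of the marks, the $\omega_i$, and the pairs $(x_i,f^\circ_\sigma(x_i))$, $i\in\mathcal I$.

Now consider the experiment that reports independent counts $\nu_j\sim\mathrm{Poisson}(4N_1w_j)$, $0\le j\le D$, and reveals $\sigma_j$ whenever $j\ge1$ and $\nu_j\ge1$. Given the total count, its points in random order are a sample from $G$. That total is at least $|\mathcal I|$, except with probability $C_b/N$. So the under-sampled data can be simulated from this experiment, without knowing $\sigma$ or $G$, to within $C_b/N$ in total variation.

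**The under-sampled data fail.** Under hypothesis $h$, use the random $G$ above and set $\sigma=h\xi$. By Markov's and Chebyshev's inequalities, $(f_\sigma,G)\in\mathcal F_h\times\mathcal G$ except with probability $\eta/8+16/D\le\eta/4$.

Under this prior, the Poisson experiment is a product over $j$, and the factor $j=0$ does not depend on $h$. Let $\Lambda=4N_1g$. For $j\ge1$, $l\ge1$ and $a=\pm1$,

$$
\Pr{}_h(\nu_j=l,\ \sigma_j=a)=\mathbb E\Big\{\frac{1+ah\xi}2\,e^{-\Lambda W}\frac{(\Lambda W)^l}{l!}\Big\},
$$

while $\Pr_h(\nu_j=0)$ does not depend on $h$. For large $A_1$,

$$
\Lambda\le\frac{C_bA_0}{A_1\log N}\le\frac1{500L}.
$$

By (A.8), the two mixtures differ by at most $D2^{-L}\le\eta/8$ in total variation.

Every test based on the under-sampled data therefore has average error at least $1/2-\eta/16-C_b/N$ under the two priors. Removing the exceptional event costs at most $\eta/4$. For large $N$, some pair in $(\mathcal F_+\cup\mathcal F_-)\times\mathcal G$ thus has error at least $1/2-\eta$. This proves part 2.

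For the final assertion, take $r=0$. Let $U(f,h)=0$ if $f\in\mathcal F_{-h}$, and $U(f,h)=1$ otherwise. The oracle's value is at least $1-\eta$ at every $G\in\mathcal G$. Every rule based on the under-sampled data has value at most $1/2+\eta<1-2\eta$ at some $G\in\mathcal G$. Hence (2) fails. ∎
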